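\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\qed}{\hspace*{\fill}$\square$\par\medskip}

\begin{document}

\title{Inventory Control with Unknown Demand and Carried-over Stock -
A Short Proof of a Square-root Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A firm stocks a discrete nonperishable item without knowing the demand
distribution. In each period it orders up to the empirical newsvendor
quantile, unless its leftover stock is already higher. Katehakis, Yang, and
Zhou showed that the worst regret of this policy over $T$ periods is
$O(T^{1/2+\epsilon})$ for every $\epsilon>0$. We give a proof of about one
page, made of a telescoping sum and a binomial tail estimate. It yields the
stronger bound $4(h+b)\bar d\sqrt{T}$, where $h$ and $b$ are the holding and
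backlogging cost rates and $\bar d$ is the largest possible demand. The
$\epsilon$ is thus unnecessary. Their constant bound for distributions
separated from the critical ratio follows from the same estimate, with one
hypothesis fewer.

\vspace*{3mm}\noindent{\bf Keywords: }Inventory Control; Newsvendor;
Empirical Quantile; Nonperishable Items; Regret
\end{abstract}

\newpage

\section{Introduction}

A firm that does not know its demand distribution has to learn it while placing
orders, and some of those orders will be wrong. With perishable items, each
error is paid for once. With nonperishable items, an order that was too large
keeps generating holding costs until demand has removed it.

When a prior on the distribution is available, the firm can proceed in the
Bayesian manner of Scarf \cite{S59}. Otherwise it is customary, as in Lai and
Robbins \cite{LR85}, to judge a policy by its regret. This is the expected cost
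in excess of what a firm knowing the distribution would pay.

A natural policy replaces the unknown distribution in the newsvendor formula by
the empirical one. For perishable items it is well understood. Levi, Roundy,
and Shmoys \cite{LRS07} bounded the number of samples it needs, and Besbes and
Muharremoglu \cite{BM13} studied its regret over repeated periods. Lin et al.\
\cite{LHKU22} analyzed the expected regret as an integral over demand levels.
Besbes and Mouchtaki \cite{BM23} determined the exact worst-case relative
regret, and Chen and Ma \cite{CM24} unified and shortened many of the proofs.

For nonperishable items, Huh and Rusmevichientong \cite{HR09} controlled the
excess of stock over a gradient-based target by comparing it with a queue.
Hihat et al.\ \cite{HGGB23} and Pineci and Xu \cite{PX26} treated several
products and adversarial demands. These guarantees deteriorate as positive
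demands become rare. In the adversarial model, a lower bound in \cite{PX26}
shows that they must.

Katehakis, Yang, and Zhou \cite{KYZ15} obtained a guarantee for the empirical
newsvendor policy that does not deteriorate. Their main result, Theorem 2 of
that paper, bounds the regret by $E_\epsilon+F_\epsilon\cdot T^{1/2+\epsilon}$
for every $\epsilon>0$, with constants valid for all distributions on
$\{0,1,...,\bar d\}$. They asked whether the $\epsilon$ could be dropped. Their
proof separates the cost of estimation from that of leftovers, and applies
Sanov's theorem and Pinsker's inequality to both. For leftovers it cuts time
into random cycles, truncates the cycle lengths, and gives two different
arguments according to whether positive demands are frequent or rare. The
journal version \cite{KYZ20} adds pricing decisions. We recall its pure
inventory bound as being of order $T^{1/2}(\ln T)^{3/2}$, but have not checked
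this against its full text.

We prove that the regret is at most $4(h+b)\bar d\sqrt T$. The argument looks
at one demand level $d$ at a time, and compares the stock with its target only
in periods whose demand reaches $d$. Only such a period can raise the number of
full lots of size $d$ in stock, and each such period also consumes a lot if
there is one. The probability of these periods therefore appears on both sides
of our main inequality and cancels. No cycles, truncation levels, or separate
argument for rare demand are needed, and the only outside tool is Hoeffding's
\cite{H63} bound for a binomial variable.

Several ingredients are borrowed. Writing regret as a sum over levels is the
discrete form of the integral in \cite{LHKU22} and \cite{CM24}. Passing from a
gap-dependent count of mistakes to a $\sqrt T$ bound is routine for bandit
problems; see Bubeck and Cesa-Bianchi \cite{BC12}. The idea that rare demand
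makes overstocking unlikely as well as long-lasting is already present in the
second half of the proof of Proposition 4 in \cite{KYZ15}. Our contribution is
the pathwise inequality of Proposition~\ref{count}, which turns that idea into
an exact cancellation. We know of no earlier appearance of it, nor of a uniform
bound of exact order $\sqrt T$ for this policy with nonperishable items.

Section~\ref{model} sets up the model and expresses regret level by level.
Section~\ref{separated} states the two estimates we need and deduces the
constant bound. Section~\ref{universal} deduces the main theorem, and
Section~\ref{remarks} notes two extensions. The appendices contain the proofs.

\section{Problem and Policy}\label{model}

The model is that of \cite{KYZ15}. Fix a positive integer $\bar d$ and let
$\Delta$ be the set of all distributions on $\{0,1,...,\bar d\}$. Demands
$D_1,D_2,...$ are independent with a common distribution $f\in\Delta$, whose
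cumulative distribution function is $F_f$. Given cost rates $h,b>0$, put
$\beta\equiv b/(h+b)$ and $\alpha\equiv 1-\beta$. A period that starts with $y$
items after ordering has expected cost
\begin{equation}\label{cost}
Q_f(y)\equiv\mathbb{E}_f[h\cdot(y-D_1)^++b\cdot(D_1-y)^+].
\end{equation}
Let $Q^*_f$ be its minimum over $y=0,1,...,\bar d$. A policy
${\bf y}=(y_1,y_2,...)$ has regret
\begin{equation}\label{regret}
R^T_f({\bf y})\equiv\sum_{t=1}^T\mathbb{E}_f[Q_f(y_t)-Q^*_f].
\end{equation}

Throughout, ${\bf y}$ is the newsvendor-based policy. It starts from
$y_1=\hat y_1=0$. After period $t\geq 1$, its target is the empirical
$\beta$-quantile
\begin{equation}\label{target}
\hat y_{t+1}\equiv\min\Big\{d=0,1,...,\bar d\;\Big|\;
\sum_{s=1}^t{\bf 1}(D_s\leq d)\geq\beta t\Big\},
\end{equation}
and its stock after ordering is
\begin{equation}\label{stock}
y_{t+1}\equiv\hat y_{t+1}\vee(y_t-D_t),
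\end{equation}
where $\vee$ denotes the maximum. This recursion covers both backlogging and
lost sales. Note that $0\leq\hat y_t\leq y_t\leq\bar d$, and that $y_t$ is
determined by $D_1,...,D_{t-1}$.

For each level $d=1,...,\bar d$, define
\begin{equation}
p_d\equiv\mathbb{P}_f[D_1\geq d],\qquad
\delta_d\equiv|p_d-\alpha|,\qquad
S_t(d)\equiv\sum_{s=1}^t{\bf 1}(D_s\geq d).
\end{equation}
By~(\ref{target}), $\hat y_{t+1}\geq d$ means that $t-S_t(d)<\beta t$. Hence
\begin{equation}\label{equiv}
\hat y_{t+1}\geq d\quad\mbox{ if and only if }\quad S_t(d)>\alpha t.
\end{equation}
This also holds at $t=0$, where both statements are false.

From~(\ref{cost}), $Q_f(d)-Q_f(d-1)=h(1-p_d)-bp_d=(h+b)(\alpha-p_d)$. So
\begin{equation}\label{layers}
Q_f(y)=Q_f(0)+(h+b)\cdot\sum_{d=1}^{\bar d}(\alpha-p_d)\cdot{\bf 1}(y\geq d).
\end{equation}
As $p_d$ is nonincreasing in $d$, some $y$ picks up exactly the negative terms
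of this sum, and that $y$ attains $Q^*_f$. Accordingly, we say that period $t$
has a {\em mistake at level $d$} if either
\[ p_d>\alpha\;\mbox{ and }\;y_t<d,\qquad\mbox{ or }\qquad
p_d<\alpha\;\mbox{ and }\;y_t\geq d.\]
By~(\ref{layers}), $Q_f(y_t)-Q^*_f$ is the sum of $(h+b)\delta_d$ over the
levels at which period $t$ has a mistake. Let $N_d$ be the expected number of
periods among $1,...,T$ with a mistake at level $d$. Then $N_d\leq T$, and
\begin{equation}\label{sum}
R^T_f({\bf y})=(h+b)\cdot\sum_{d=1}^{\bar d}\delta_dN_d.
\end{equation}

\section{Separation-dependent Bound}\label{separated}

In view of~(\ref{sum}), our task is to bound $N_d$. The two propositions below
do so for every $f\in\Delta$. Leftovers never cause understocking, since
$y_t\geq\hat y_t$. Their effect on overstocking is controlled by a
deterministic inequality.

\begin{proposition}\label{count}
For every level $d=1,...,\bar d$ and every demand path,
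\[ \sum_{t=1}^T{\bf 1}(D_t\geq d)\cdot{\bf 1}(y_t\geq d)\leq
\frac{\bar d}{d}\cdot\sum_{t=1}^T{\bf 1}(D_t\geq d)\cdot
{\bf 1}(\hat y_{t+1}\geq d).\]
\end{proposition}

Appendix~\ref{appA} proves the statements of this section.
Proposition~\ref{count} says that the firm cannot use up more lots of size $d$
than it has acquired. Each period counted on the left uses up a lot. New lots
come only from periods counted on the right, at most $\bar d/d$ at a time.

When we take expectations, the factor ${\bf 1}(D_t\geq d)$ contributes $p_d$ to
both sides. After it is canceled, the left side is the expected number of
periods with $y_t\geq d$. By~(\ref{equiv}), the right side is $\bar d/d$ times
a sum of binomial tail probabilities. This gives the next estimate.

\begin{proposition}\label{mistakes}
For every $f\in\Delta$, $T\geq 1$, and $d=1,...,\bar d$,
\[ \delta_d^{\,2}\cdot N_d\leq\frac{4\bar d}{d}.\]
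\end{proposition}

As in \cite{KYZ15}, let the separation $\delta_{f,\beta}$ be the smallest
nonzero value of $|F_f(d)-\beta|$ over the integers $d$. Since
$\delta_d=|F_f(d-1)-\beta|$, a lower bound on the separation makes the regret
bounded in $T$.

\begin{theorem}\label{constant}
If $\delta>0$ and $f\in\Delta$ satisfies $\delta_{f,\beta}\geq\delta$, then for
every $T\geq 1$,
\[ R^T_f({\bf y})\leq\frac{4(h+b)\cdot\bar d\cdot(1+\ln\bar d)}{\delta}.\]
\end{theorem}

This contains Theorem 1 of \cite{KYZ15}, which also assumes a positive lower
bound on $f(\bar d)$ and has a constant depending on it.

\section{Universal Bound}\label{universal}

Without separation, a level may have a very small $\delta_d$ and many mistakes.
Each of these mistakes is cheap, however, and there are at most $T$ of them.
Combining this fact with Proposition~\ref{mistakes} gives the main result.

\begin{theorem}\label{main}
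For every $T\geq 1$,
\[ \sup_{f\in\Delta}R^T_f({\bf y})\leq 4(h+b)\cdot\bar d\cdot\sqrt T.\]
\end{theorem}

The calculation is in Appendix~\ref{appB}. Theorem 2 of \cite{KYZ15} follows
for all $\epsilon>0$ at once, with $E_\epsilon=1$ and
$F_\epsilon=4(h+b)\bar d$.

As pointed out in \cite{KYZ15}, Lemma 4 of Besbes and Muharremoglu \cite{BM13}
supplies a lower bound of order $\sqrt T$ for this problem. So the rate in
Theorem~\ref{main} is the right one. The linear dependence on $\bar d$ cannot
be improved for this policy either. Indeed, multiplying $\{0,1\}$-valued
demands by $\bar d$ multiplies the targets, the stocks, and the regret by
$\bar d$.

\section{Concluding Remarks}\label{remarks}

Both regret bounds of \cite{KYZ15} have been obtained, in sharper forms, from
one count of mistakes. Theorem~\ref{main} also extends in two directions.

First, discreteness is not essential. For an arbitrary distribution on
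$[0,\bar d]$, let order-up-to levels be real. Then~(\ref{equiv}) and the proofs
of both propositions hold unchanged for every real $d\in(0,\bar d]$. The sums
over levels in~(\ref{layers}) and~(\ref{sum}) become integrals. Since
$\int_0^{\bar d}x^{-1/2}dx=2\sqrt{\bar d}$, the constant in Theorem~\ref{main}
stays the same.

Second, suppose that demand is unbounded, with a finite mean and
$F_f(\bar d)\geq\beta$, and that the targets are capped at $\bar d$. The stocks
are then those of policy ${\bf y}$ under the demands $\min\{D_t,\bar d\}$. This
truncation changes $Q_f$ only by a constant on $[0,\bar d]$, an interval that
contains a minimizer of $Q_f$. So the same bound applies.

Our argument does not cover uncapped targets under unbounded demand. It also
relies on demands being fully observed.

\newpage

\noindent{\bf\Large Appendices}
\appendix
\numberwithin{equation}{section}

\section{Proofs of Section~\ref{separated}}\label{appA}

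\noindent{\bf Proof of Proposition~\ref{count}: }At least
$\beta(t-1)+1\geq\beta t$ of the demands $D_1,...,D_t$ are at most
$\hat y_t\vee D_t$. So $\hat y_{t+1}\leq\hat y_t\vee D_t$ by~(\ref{target}).
Together with $\hat y_t\leq y_t$ and~(\ref{stock}), this gives
\begin{equation}\label{norise}
y_{t+1}\leq y_t\vee D_t.
\end{equation}
Let $Z_t\equiv\lfloor y_t/d\rfloor$. If $D_t<d$, then $Z_{t+1}\leq Z_t$
by~(\ref{norise}). If $D_t\geq d$, then by~(\ref{stock}),
\[ Z_{t+1}\leq\Big\lfloor\frac{\hat y_{t+1}}{d}\Big\rfloor+(Z_t-1)^+
\leq\frac{\bar d}{d}\cdot{\bf 1}(\hat y_{t+1}\geq d)+Z_t-{\bf 1}(y_t\geq d).\]
In either case,
\[ Z_{t+1}-Z_t\leq{\bf 1}(D_t\geq d)\cdot
\Big[\frac{\bar d}{d}\cdot{\bf 1}(\hat y_{t+1}\geq d)-{\bf 1}(y_t\geq d)\Big].\]
Sum over $t=1,...,T$ and use $Z_{T+1}\geq 0=Z_1$. \qed

\noindent{\bf Proof of Proposition~\ref{mistakes}: }Fix $d$ and write $p$,
$\delta$, and $S_n$ for $p_d$, $\delta_d$, and $S_n(d)$. We may assume
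$\delta>0$. We may also assume $p>0$, since otherwise~(\ref{norise}) keeps
every $y_t$ below $d$ almost surely and $N_d=0$.

For $n\geq 0$, the variable $S_n$ is binomial with parameters $n$ and $p$.
Hoeffding's lemma \cite{H63} gives
$\mathbb{E}_f[\exp(\lambda(S_n-pn))]\leq\exp(\lambda^2n/8)$ for all real
$\lambda$. Take $\lambda=\pm4\delta$ and apply Markov's inequality. For either
sign and any real $c$, we get
\begin{equation}\label{tail}
\mathbb{P}_f[\pm(S_n-pn)\geq\delta n-c]\leq\exp(4\delta c-2\delta^2n).
\end{equation}

Suppose $p>\alpha$. A mistake in period $n+1$ implies
$\hat y_{n+1}\leq y_{n+1}<d$, and hence $S_n\leq\alpha n=pn-\delta n$
by~(\ref{equiv}). So~(\ref{tail}) with $c=0$ yields
$N_d\leq\sum_{n=0}^{T-1}\exp(-2\delta^2n)$.

Suppose $p<\alpha$, so that $N_d=\sum_{t=1}^T\mathbb{P}_f[y_t\geq d]$. When
$D_t\geq d$, relation~(\ref{equiv}) says that $\hat y_{t+1}\geq d$ is
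equivalent to $S_{t-1}+1>\alpha t$. Both $y_t$ and $S_{t-1}$ are independent of
$D_t$. Taking expectations in Proposition~\ref{count}, we therefore obtain
\begin{equation}\label{cancel}
p\cdot N_d\leq\frac{\bar d}{d}\cdot p\cdot
\sum_{n=0}^{T-1}\mathbb{P}_f[S_n+1>\alpha(n+1)].
\end{equation}
Cancel $p$. The event on the right is $S_n-pn>\delta n-\beta$. Since
$4\delta\beta\leq4\alpha\beta\leq1$, its probability is at most
$\exp(1-2\delta^2n)$ by~(\ref{tail}) with $c=\beta$.

In both cases, then,
\[ N_d\leq\frac{\bar d}{d}\cdot\sum_{n=0}^{\infty}\exp(1-2\delta^2n)
=\frac{\bar d}{d}\cdot\frac{e}{1-\exp(-2\delta^2)}
\leq\frac{4\bar d}{d\,\delta^2}.\]
The last step uses $e<3$ and the bound $1-e^{-2u}\geq(1-e^{-2})u\geq3u/4$ for
$u\in[0,1]$, which holds by concavity. \qed

\noindent{\bf Proof of Theorem~\ref{constant}: }Each $\delta_d$ is either zero
or at least $\delta$. So Proposition~\ref{mistakes} gives
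$\delta_dN_d\leq4\bar d/(d\,\delta)$. Insert this in~(\ref{sum}) and use
$\sum_{d=1}^{\bar d}1/d\leq1+\ln\bar d$. \qed

\section{Proof of Section~\ref{universal}}\label{appB}

\noindent{\bf Proof of Theorem~\ref{main}: }Let $f\in\Delta$. By
Proposition~\ref{mistakes} and $N_d\leq T$, we have
$(\delta_dN_d)^2\leq4\bar dT/d$. Hence, by~(\ref{sum}) and
$\sum_{d=1}^{\bar d}d^{-1/2}\leq2\sqrt{\bar d}$,
\[ R^T_f({\bf y})\leq2(h+b)\cdot\sqrt{\bar dT}\cdot
\sum_{d=1}^{\bar d}\frac{1}{\sqrt d}\leq4(h+b)\cdot\bar d\cdot\sqrt T.\]
\qed

\end{document}
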